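# Convergence of the Direct Least-Squares Random Feature Method with Standard Analytic Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random feature method (RFM) draws $m$ hidden parameters and $n$ collocation points and solves an unregularized least-squares problem. Chen, Luo and Peng bounded its error from below by the eigenvalues $\mu_j$ of a kernel operator and left the upper bound open. We prove a matching upper bound for standard analytic activations, including tanh, sine and GELU. It applies to stable linear problems with analytic coefficients on piecewise analytic domains in dimension $d\ge2$. Parameters and points are sampled independently from fixed distributions, such as uniform ones. With at least $Km$ interior and $Km^{1-1/d}$ boundary points, the worst-case squared residual over the unit ball of the reproducing kernel Hilbert space (RKHS) lies, with high probability, between $\mu_{m+1}$ and $\mu_{\lceil cm\rceil}$. If instead $m\ge Kn$, the minimum-norm solution obeys the same bounds with $n$ in place of $m$, for Dirichlet problems with piecewise algebraic boundary and of order $n^{1-1/d}$ boundary points. The main tool is a lower bound on the least singular value of independent vectors. It shows that, up to exponentially small errors, the feature space lies between two polynomial spaces of degree comparable to $m^{1/d}$. We deduce sharp inverse inequalities, quasi-optimality on Gauss grids of $O(m)$ points, and a quadratic oversampling threshold for finitely smooth solutions under uniform sampling on a cube.

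## 1 Introduction

Neural solvers for partial differential equations (PDEs) become linear methods once their hidden layer is frozen. In the random feature method [2] and the closely related extreme learning machines [3], the trial space is
$$
V_m=\operatorname{span}\{\phi(\cdot,\theta_i):1\le i\le m\},\qquad \phi(x,\theta)=\sigma(\mathbf k^\top x+b),\quad \theta=(\mathbf k,b),
$$
with $\theta_i$ typically drawn uniformly from a box. For a boundary value problem
$$
\mathcal Lu^*=f^*\ \text{ in }\Omega,\qquad \mathcal Bu^*=g^*\ \text{ on }\partial\Omega,
$$
the *direct estimator* $\hat u$ minimizes over $V_m$ the squared residual at $n_I$ interior and $n_B$ boundary points, where $n=n_I+n_B$.

Chen, Luo and Peng [1] analyzed the two discretizations separately. They treated $m$ features with a fully known target, and $n$ observations with the whole RKHS $\mathcal H_k$ as trial space. They obtained a joint lower bound, and an upper bound for a two-stage procedure that uses leverage score sampling, ridge regularization and exact inner products. That upper bound involves eigenvalues of index $m/\log m$ and $n/\log n$. They asked whether the direct estimator satisfies a comparable bound.

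The difficulty is that nothing constrains the coefficients of $\hat u$. The features are almost linearly dependent, so $V_m$ might contain functions that are small at every collocation point and large elsewhere. To exclude this, one must bound the smallest singular value of the feature family from *below*. We determine its logarithm up to a constant factor, and use this to answer the question for the usual analytic activations.

Let $\mathcal E_{m,n}$ be the worst-case squared residual of $\hat u$ over the unit ball of $\mathcal H_k$, and let $\mu_j$ be the eigenvalues of the residual kernel operator. The following results hold with probability tending to one, in exact arithmetic, under the analyticity and stability assumptions of Section 3.

- **More points than features.** If $n_I\ge Km$ and $n_B\ge Km^{1-1/d}$, then
$$\mu_{m+1}\le \mathcal E_{m,n}\le\mu_{\lceil cm\rceil}.$$
No leverage scores or regularization are used, and no logarithm is lost. Every analytic solution, inside $\mathcal H_k$ or not, is recovered with error $e^{-cm^{1/d}}$, where $K$ and $c$ now depend on the solution (Theorem 3).

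- **More features than points.** Consider a Dirichlet problem with piecewise algebraic boundary, and let $n_B\asymp n_I^{1-1/d}$. If $m\ge Kn$, the minimum-norm solution satisfies $\mu_{n+1}\le \mathcal E_{m,n}\le\mu_{\lceil cn\rceil}$ (Theorem 4).

- **Structure of the feature space.** Every element of $V_m$, however large its coefficients, is exponentially close in relative error to a polynomial of degree $Cm^{1/d}$. Conversely, every polynomial of degree $cm^{1/d}$ is exponentially close to $V_m$ (Theorem 5).

- **Solutions of finite smoothness.** On Gauss grids of $O(m)$ points, the direct estimator is quasi-optimal with a constant independent of $m$. The same holds with $Km^2\log m$ random points. For the Poisson problem on a cube, $m^{2-\varepsilon}$ uniform points lead to divergence in the worst case over each $C^s$ ball (Theorem 7).

### 1.1 Related Work

**Approximation by analytic features.** Mhaskar [4] obtained polynomials by differentiating features with respect to their weights, and we use this device. Li, Mao and Xu [5] prove sharp Sobolev rates for prescribed parameters. Ming and Yu [6, 7] prove spectral approximation by random Fourier features and transfer it to strong and weak formulations. Attali [8] shows that analytic networks with *constrained* coefficients are limited by polynomial approximation rates. Corollary 6 needs no such constraint.

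**Discrete least squares.** Stability of least squares from random samples is governed by the Christoffel function [9]. Linghu and Wang [10] apply this to RFM. They compute a density from the realized features and obtain stability on a retained subspace with logarithmic oversampling. Liu, Mao and Xu [11] treat linearized networks on the sphere. Uniform sampling of both rows and columns of a matrix was studied by Chiu and Demanet [12], with a regularization step. Here the points are independent of the features and the whole of $V_m$ is used. For polynomials on equispaced grids, the effects of linear and quadratic oversampling are classical [13, 14].

**Conditioning.** The papers [6, 7, 15] bound the small singular values of feature matrices from above. Theorem 5 gives a bound from below. The link between least singular values and distances to subspaces is standard in random matrix theory [16]. Our deletion argument is a quantitative analogue of an idea from erasure decoding, where large supports of subcodes turn small bit error into small block error [17]. Lemma 11 adapts the determinant comparison of [18], and Lemma 12 uses the small-ball method of [19]. The exchange of parameters and points in Theorem 4 follows the duality viewpoint of [1].

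### 1.2 Notations

We write $\mathbb P_t$ for the real polynomials of total degree at most $t$, $I^e=[-1,1]^e$, and $|\cdot|$ for the Euclidean norm of a vector. For a complex domain $W$, $\|\cdot\|_W$ is the supremum norm. A function is analytic on a compact set if it is analytic near that set.

Positive constants $c,C,K$ may change from line to line. They depend on the problem, the activation, the sampling measures and any fixed parameters in the statement, but never on $m$ or $n$. An event holds *with high probability in $m$* if its probability is at least $1-C\exp(-cm^{1/(8d)})$. Since $C$ can be enlarged, proofs of such statements may assume that $m$ is large.

Section 2 collects classical tools, and Section 3 fixes the setting. The results are stated in Section 4 and proved in Section 5. Section 6 concludes. Two auxiliary lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Polynomial Inequalities

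We use the following known facts.

**(P1)** For each ball $B\subset\mathbb R^e$ there is $C$ such that $\sum_\beta|c_\beta|\le C^{J+1}\|p\|_{L^2(B)}$ for all $p=\sum_\beta c_\beta x^\beta\in\mathbb P_J$.

**(P2)** Let $f$ be holomorphic with $|f|\le1$ on a fixed complex neighborhood of a cube. Its Chebyshev series, truncated at total degree $J$, has error at most $Ce^{-cJ}$ on a fixed smaller complex neighborhood of the cube.

**(P3)** (Remez inequality [20].) If $E\subset I^e$ has relative measure at least $1-s$, with $s\le\frac12$, then $\max_{I^e}|p|\le\exp(CJs^{1/(2e)})\sup_E|p|$ for $p\in\mathbb P_J$.

**(P4)** Let $\Omega\subset\mathbb R^d$ be bounded. The distance in $C^r(\overline\Omega)$ from $u$ to $\mathbb P_J$ is at most $C_ue^{-c_uJ}$ if $u$ is analytic on $\overline\Omega$ [21]. For integers $s>r$ it is at most $CJ^{r-s}\|u\|_{C^s(\mathbb R^d)}$ [22].

**(P5)** (Markov inequality [23].) On a bounded Lipschitz domain, $\|p\|_{H^1(\Omega)}\le CJ^2\|p\|_{L^2(\Omega)}$ for $p\in\mathbb P_J$, $J\ge1$. On a cube, the order $J^2$ is attained.

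### 2.2 Uniform Convergence of Frequencies

We use the Vapnik–Chervonenkis theorem in the following form [24, Chapters 12–13]. Fix $t>0$ and a class of sets of VC dimension at most $h$, where $h\ge1$. If $n\ge K_th$, then with probability at least $1-8e^{-nt^2/64}$, every set in the class has empirical frequency within $t$ of its probability. If $q$ ranges over a function space of dimension $h$ and $\tau$ over $\mathbb R$, the sets $\{|q|\ge\tau\}$ have VC dimension at most $C(h+1)$.

### 2.3 Small Values of Holomorphic Functions

**Lemma 1.** *Let $U\subset\mathbb C^D$ be open and connected, and let $\mathcal K\subset U$ be compact. Let $\rho$ be a probability measure on $\mathbb R^D$ with bounded density and compact support in $U$. Suppose $f$ is holomorphic on $U$ with $|f|\le1$. If $\max_{\mathcal K}|f|\ge e^{-T}$ with $T\ge1$, then*
$$
\rho\{|f|\le e^{-y}\}\le Ce^{-y/(CT)},\qquad y>0. \tag{1}
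$$
*Consequently, $\max_{\mathcal K}|f|\le C\|f\|_{L^2(\rho)}^{c}$. The constants depend only on $U,\mathcal K,\rho$.*

This is a standard consequence of Cartan's estimate; see Appendix A.

## 3 Problem Setting

### 3.1 PDE Problem

**Definition 1.** A probability measure $\rho$ is *$e$-regular* if it is a finite sum of push-forwards
$$\rho=\sum_\nu(\chi_\nu)_\#(w_\nu\,dy),$$
where each *patch* $\chi_\nu$ is an analytic embedding of $I^e$ and each $w_\nu$ is bounded above and below by positive constants.

Patches may overlap. On a polytope, or a bounded domain with analytic boundary, normalized volume is therefore $d$-regular and normalized surface measure is $(d-1)$-regular.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain. Fix $\eta>0$ and put
$$
\|u\|_{\mathcal R}^2=\|\mathcal Lu\|^2_{L^2(\rho_I)}+\eta\|\mathcal Bu\|^2_{L^2(\rho_B)}.
$$

**Assumption 1.** The measure $\rho_I$ is $d$-regular with support $\overline\Omega$, and $\rho_B$ is $(d-1)$-regular with support $\partial\Omega$. The linear differential operators $\mathcal L,\mathcal B$ have order at most $r$ and bounded coefficients. The coefficients of $\mathcal L$ are analytic on $\overline\Omega$. Those of $\mathcal B$, composed with any boundary patch, agree on the open cube with functions analytic on $I^{d-1}$. Finally,
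$$
\|u\|_{L^2(\Omega)}\le C\|u\|_{\mathcal R},\qquad u\in C^\infty(\overline\Omega). \tag{2}
$$

Estimate (2) holds for uniquely solvable second-order elliptic Dirichlet problems on smooth domains [1, Remark 1]. It also holds for the Poisson–Dirichlet problem on Lipschitz domains [25].

### 3.2 Random Feature Model

**Assumption 2.** The parameters $\theta_i$ are i.i.d. from a $(d+1)$-regular measure $\pi$ with support $\Theta\subset\mathbb R^{d+1}$. The activation $\sigma$ is analytic on $\mathbb R$ and is of one of two types.

- **(M)** Some derivative $\sigma^{(q)}$, $q\ge0$, extends meromorphically to $\mathbb C$ and has a pole. Put $\omega(t)=t$.
- **(E)** $\sigma$ is entire of finite order, and $|\sigma^{(j)}(0)|+|\sigma^{(j+1)}(0)|\ge c^{j+1}$ for all $j\ge0$. Put $\omega(t)=t\log(e+t)$.

Type (M) includes tanh, the logistic function, softplus, SiLU and arctan. Type (E) includes sine, cosine, the Gaussian, erf and GELU. In both cases $\omega(t)/t$ is nondecreasing and $t\le\omega(t)\le\omega(2t)\le4\omega(t)$.

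Assumptions 1 and 2 are in force from now on. The activation enters only through the next lemma, which is proved in Appendix B.

**Lemma 2.** *There are bounded connected open sets $W\Subset W'\subset\mathbb C^d$ and $U\subset\mathbb C^{d+1}$, invariant under conjugation, with $\overline\Omega\subset W$ and $\Theta\subset U$, such that the following hold.*

*(i) $\phi$ is bounded and holomorphic on $W'\times U$.*

*(ii) For $J\ge1$ there is a holomorphic $\phi_J(x,\theta)$, real at real points and polynomial of degree at most $J$ in $x$, with $|\phi-\phi_J|\le Ce^{-c\omega(J)}$ on $W'\times U$.*

*(iii) Let $\lambda$ be a linear functional with $|\lambda(u)|\le\|u\|_{W'}$ for all bounded holomorphic $u$, and let $f_\lambda(\theta)=\lambda(\phi(\cdot,\theta))$. Then, for every multi-index $\beta$ of order $|\beta|$,*
$$|\lambda(x^\beta)|\le e^{C\omega(|\beta|+1)}\|f_\lambda\|_{L^2(\pi)}^{c}.$$

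### 3.3 Collocation-Based Estimator

Draw $x_1,\dots,x_{n_I}\sim\rho_I$ and $y_1,\dots,y_{n_B}\sim\rho_B$, independently of each other and of the features. Set
$$
\|u\|_n^2=\frac1{n_I}\sum_i|\mathcal Lu(x_i)|^2+\frac\eta{n_B}\sum_j|\mathcal Bu(y_j)|^2 .
$$
The direct estimator $\hat u=\sum_i\alpha_i\phi(\cdot,\theta_i)$ minimizes $\|u-u^*\|_n$ over $V_m$. If there are several minimizers, we take the one with least $|\alpha|$. This is the RFM estimator of [1] with all sampling weights equal to one.

### 3.4 RKHS and Worst-Case Error

Let $\Phi\xi=\int\xi(\theta)\phi(\cdot,\theta)\,d\pi(\theta)$. The unit ball of $\mathcal H_k$ is the image under $\Phi$ of the unit ball of $L^2(\pi)$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the quadratic form $\xi\mapsto\|\Phi\xi\|^2_{\mathcal R}$, denoted $\tilde\mu_j^{(\mathcal R_\eta)}$ in [1]. Define
$$
\mathcal E_{m,n}=\sup_{\|u^*\|_{\mathcal H_k}\le1}\|\hat u-u^*\|_{\mathcal R}^2 .
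$$
The map $\xi\mapsto\hat u$ is linear of rank at most $\min\{m,n\}$. Schmidt's approximation theorem therefore gives the following form of the lower bound of [1]:
$$
\mathcal E_{m,n}\ge\mu_{\min\{m,n\}+1}. \tag{3}
$$

## 4 Main Results

The eigenvalues satisfy
$$
e^{-C\omega(j^{1/d})}\le\mu_j\le Ce^{-c\omega(j^{1/d})},\qquad j\ge1, \tag{4}
$$
as shown in Section 5.2. The eigenvalue bounds below are thus explicit rates.

### 4.1 More Points than Features

**Theorem 3.** *For every $\varepsilon>0$ there is $K$ with the following property. If*
$$
n_I\ge Km,\qquad n_B\ge Km^{1-1/d}, \tag{5}
$$
*then, with high probability in $m$, the minimizer is unique and every $u^*\in C^r(\overline\Omega)$ satisfies*
$$
\|\hat u-u^*\|_{\mathcal R}\le e^{\varepsilon m^{1/d}}\inf_{v\in V_m}\|u^*-v\|_{C^r(\overline\Omega)}. \tag{6}
$$
*Moreover:*

*(i) There are $K,c$ such that (5) implies, with high probability in $m$,*
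$$\mu_{m+1}\le\mathcal E_{m,n}\le\mu_{\lceil cm\rceil}.$$

*(ii) If $u^*$ is analytic on $\overline\Omega$, then (5) implies $\|\hat u-u^*\|_{\mathcal R}\le e^{-cm^{1/d}}$ with high probability in $m$. Here $K$ and the other constants depend on $u^*$.*

Condition (5) allows the fixed proportions of interior and boundary points used in [1]. For large $m$, part (i) improves on the two-stage bound of that paper.

### 4.2 More Features than Points

**Theorem 4.** *Suppose $\mathcal Bu=u|_{\partial\Omega}$, and that some nonzero polynomial vanishes on $\partial\Omega$. Fix $K_0\ge1$ and let*
$$K_0^{-1}n_I^{1-1/d}\le n_B\le K_0n_I^{1-1/d}.$$
*There are $K,c$ such that, if $m\ge Kn$, then with high probability in $n$ the collocation matrix has full row rank and*
$$\mu_{n+1}\le\mathcal E_{m,n}\le\mu_{\lceil cn\rceil}.$$

Polytopes and ellipsoids satisfy the geometric hypothesis. The condition on $n_B$ says that interior and boundary points have comparable spacing. In this setting, Theorems 3 and 4 show that the direct estimator attains (3), up to a constant in the index, whenever $n/m\notin(K^{-1},K)$.

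### 4.3 Structure of the Feature Space

**Theorem 5.** *Let $N=m^{1/d}$. There are constants $c_-,c_+>0$ such that the following hold with high probability in $m$.*

*(i) The least singular value satisfies*
$$e^{-C\omega(N)}\le\min_{|\alpha|=1}\Big\|\sum_i\alpha_i\phi(\cdot,\theta_i)\Big\|_{L^2(\Omega)}\le e^{-c\omega(N)}.$$

*(ii) For every $v\in V_m$ there is $p\in\mathbb P_{c_+N}$ with $\|v-p\|_W\le e^{-c\omega(N)}\|v\|_{L^2(\Omega)}$.*

*(iii) For every $p\in\mathbb P_{c_-N}$ there is $v\in V_m$ with $\|v-p\|_W\le e^{-c\omega(N)}\|p\|_{L^2(\Omega)}$.*

**Corollary 6.** *On the same event,*
$$\|v\|_{H^1(\Omega)}\le Cm^{2/d}\|v\|_{L^2(\Omega)},\qquad v\in V_m,$$
*and the order $m^{2/d}$ is attained when $\Omega$ is a cube. Furthermore, every $u\in L^2(\Omega)$ satisfies, with all norms and distances in $L^2(\Omega)$,*
$$
\operatorname{dist}(u,\mathbb P_{c_+N})-e^{-c\omega(N)}\|u\|\le\operatorname{dist}(u,V_m)\le\operatorname{dist}(u,\mathbb P_{c_-N})+e^{-c\omega(N)}\|u\| .
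$$

The last lower bound holds for each target separately. A singularity that limits polynomial approximation to an algebraic rate limits global RFM to the same rate.

**Remark 1.** Part (ii) fails for arbitrary bounded parameters. Choose $b$ with $\sigma^{(j)}(b)\ne0$ for all $j$. As $t\to0$, the span of $\sigma(jtx_1+b)$, $1\le j\le m$, tends to the polynomials of degree $m-1$ in $x_1$. Randomness is what lowers the degree from $m$ to $m^{1/d}$.

### 4.4 Solutions of Finite Smoothness

The *Gauss design* places on each patch the tensor Gauss–Legendre nodes, $\lceil Km^{1/d}\rceil$ per direction, and uses the Gauss weights in $\|\cdot\|_n$. It has $n\asymp m$ points.

**Theorem 7.** *Let $K$ be sufficiently large, and let $s>r$ be an integer.*

*(i) For the Gauss design, with high probability in $m$, every $u^*\in C^r(\overline\Omega)$ satisfies*
$$\|\hat u-u^*\|_{\mathcal R}\le C\inf_{v\in V_m}\|u^*-v\|_{C^r(\overline\Omega)}.$$
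*If $u^*\in C^s(\mathbb R^d)$, the right side is at most $Cm^{-(s-r)/d}\|u^*\|_{C^s(\mathbb R^d)}$.*

*(ii) The same bounds hold for random points, with probability at least $1-C/m$, if $n_I,n_B\ge Km^2\log m$.*

*(iii) Consider the Poisson–Dirichlet problem on $(0,1)^d$ with uniform $\rho_I,\rho_B$. Let $0<\varepsilon<1$ and $Km\le n_I,n_B\le m^{2-\varepsilon}$. With probability tending to one as $m\to\infty$,*
$$
\sup_{\|u^*\|_{C^s(\mathbb R^d)}\le1}\|\hat u-u^*\|_{L^2(\Omega)}\ge\exp\big(cm^{\varepsilon/(4d)}\big).
$$

## 5 Singular Value and Error Analysis

### 5.1 A Least Singular Value Bound in Hilbert Spaces

The following result will be applied both to features and to collocation functionals.

**Theorem 8.** *Let $0<a\le1$, and let $\ell:[1,\infty)\to[1,\infty)$ be such that $\ell(s)/s^a$ is nondecreasing. Let $X_1,X_2,\dots$ be i.i.d. vectors in the unit ball of a separable real Hilbert space. Suppose that*
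$$
\Pr\{\operatorname{dist}(X_1,V)\le e^{-y}\}\le C_0\exp\Big(-\frac{y}{C_0\ell(s)}\Big) \tag{7}
$$
*for all $y>0$, $s\ge1$ and subspaces $V$ with $\dim V\le s$. Then, with probability at least $1-C\exp(-cm^{a/8})$,*
$$
\Big\|\sum_{i=1}^m\alpha_iX_i\Big\|\ge e^{-C\ell(2m)}|\alpha|,\qquad\alpha\in\mathbb R^m .
$$
*The constants depend only on $a$ and $C_0$.*

Applying (7) to each vector and taking a union bound gives only $e^{-C\ell(m)\log m}$, which is too weak for linear oversampling. We instead draw $M=2m$ vectors and delete random batches of them. Each batch halves the number of small singular values, and both the batch sizes and the losses are summable.

Write $Az=\sum_{i\le M}z_iX_i$. For $S\subset[M]=\{1,\dots,M\}$, regard $\mathbb R^S$ as a subspace of $\mathbb R^M$. Let $\operatorname{nul}(S,\varepsilon)$ be the number of the $|S|$ singular values of $A|_{\mathbb R^S}$ that are at most $\varepsilon$. We denote coordinate vectors by $e_i$ and orthogonal projections by $P_Z$.

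**Definition 2.** The sample is *$(k,s,\delta)$-spread* if there are no disjoint $I,J\subset[M]$ with $|I|\le s$ and $|J|=k$ such that every $X_j$, $j\in J$, lies within $2M^2\delta$ of $\operatorname{span}\{X_i:i\in I\}$.

The first lemma says that a space of approximate linear relations must involve many coordinates.

**Lemma 9.** *Let the sample be $(k,s,\delta)$-spread. Let $Z\subset\mathbb R^M$ be a subspace with $\dim Z\ge k$ on which $\|Az\|\le\delta|z|$. Then more than $s$ indices $i$ satisfy $|P_Ze_i|\ge\delta$.*

*Proof.* Passing to a subspace only decreases the projections, so assume $\dim Z=k$. In an $M\times k$ basis matrix of $Z$, choose a set $J$ of $k$ rows with largest absolute determinant. By Cramer's rule, $Z$ has a basis $z^{(j)}$, $j\in J$, whose restriction to $J$ is the identity matrix and whose entries have modulus at most one. In particular $|z^{(j)}|\le\sqrt M$.

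Let $I=\{i\notin J:|P_Ze_i|\ge\delta\}$. For $i\notin I\cup J$ we have $|z_i^{(j)}|=|\langle z^{(j)},P_Ze_i\rangle|\le\delta\sqrt M$. Hence
$$
\Big\|X_j+\sum_{i\in I}z^{(j)}_iX_i\Big\|\le\|Az^{(j)}\|+M^{3/2}\delta\le2M^2\delta,\qquad j\in J.
$$
Since the sample is spread, $|I|>s$. ∎

**Lemma 10.** *Fix a $(k,s,\delta)$-spread sample, where $k=\lceil h/4\rceil$, $h\ge1$, $s\le M$ and $\delta<1$. Suppose $0<\varepsilon\le\delta$ and $\operatorname{nul}(S,\varepsilon)\le h$. Obtain $S'$ by deleting $q$ uniformly random indices from $S$, where $2hM/s\le q\le|S|$. Then*
$$\operatorname{nul}(S',\varepsilon\delta^4/2)<h/2$$
*with probability at least $1-e^{-qs/(8M)}$.*

*Proof.* Let $Z\subset\mathbb R^S$ be spanned by the right singular vectors with singular values at most $\varepsilon$. Start with $Z'=Z$ and delete the indices one at a time. Call a deleted index $i$ a *hit* if $|P_{Z'}e_i|\ge\delta$, and in that case replace $Z'$ by $Z'\cap e_i^\perp$.

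While $\dim Z'\ge k$, Lemma 9 provides more than $s$ indices of $S$ with $|P_{Z'}e_i|\ge\delta$. None of them has been deleted yet: earlier hits have projection zero, and the other deleted indices had projection below $\delta$ on a larger space. The next deletion is therefore a hit with conditional probability at least $s/M$.

If $\dim Z'\ge k$ at the end, there were fewer than $h\le qs/(2M)$ hits. By comparison with a binomial variable and Chernoff's bound, this has probability at most $e^{-qs/(8M)}$. Assume from now on that the final $Z'$ has dimension at most $k-1$.

Let $T$ be the set of hits and $R_T$ the restriction to these coordinates. The map $R_T|_Z$ has kernel $Z'$ and rows $P_Ze_i$, $i\in T$. Each row has distance at least $\delta$ from the span of the earlier rows. Its $|T|$ nonzero singular values therefore have product at least $\delta^{|T|}$. They are all at most one, so at most $|T|/4\le h/4$ of them are below $\delta^4$. Thus there is an orthogonal decomposition $Z=Z_0\oplus Z_1$ with
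$$
\dim Z_0\le k-1+h/4<h/2,\qquad |R_Tz|\ge\delta^4|z|\quad(z\in Z_1).
$$

Let $0\ne\alpha\in\mathbb R^{S'}$ be orthogonal to $Z_0$. Write $\alpha=z+w$ with $z\in Z_1$ and $w\in\mathbb R^S\ominus Z$. Since $R_T\alpha=0$,
$$\delta^4|z|\le|R_Tz|=|R_Tw|\le|w|,$$
and so $|\alpha|\le2\delta^{-4}|w|$. The vectors $Az$ and $Aw$ are orthogonal, whence
$$\|A\alpha\|\ge\|Aw\|>\varepsilon|w|\ge\tfrac12\varepsilon\delta^4|\alpha|.$$
The min–max principle gives $\operatorname{nul}(S',\varepsilon\delta^4/2)\le\dim Z_0$. ∎

*Proof of Theorem 8.* Put $\gamma=a/8$, and fix $j_0\ge1$ with $\sum_{j\ge j_0}2^{1-\gamma j}\le\frac14$. We choose a large constant $B=B(a,C_0)$ below and then take $M$ large. For $j_0\le j\le j_1:=\lfloor\log_2M\rfloor$, set
$$
h_j=2^{-j}M,\qquad k_j=\lceil h_j/4\rceil,\qquad s_j=2^{2\gamma j}h_j,
$$
$$
q_j=\lceil2^{1-\gamma j}M\rceil,\qquad \delta_j=\exp\big(-B2^{-\gamma j}\ell(M)\big).
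$$

*Step 1: the sample is spread at every scale.* We have $2^{-\gamma j}\ell(M)\ge M^{a-\gamma}$, so $2M^2\delta_j\le\delta_j^{1/2}$ for large $M$. Also
$$\ell(s_j)\le(s_j/M)^a\ell(M)\le2^{-6\gamma j}\ell(M).$$
By (7), one vector lies within $2M^2\delta_j$ of a given space of dimension at most $s_j$ with probability at most
$$C_0\exp\big(-B2^{5\gamma j}/(2C_0)\big)\le\exp\big(-B2^{5\gamma j}/(4C_0)\big).$$

For fixed disjoint $I,J$, the vectors indexed by $J$ are independent of each other and of those indexed by $I$. Since $k_j\le s_j$, the number of pairs $(I,J)$ is at most $(eM/s_j)^{2s_j}\le e^{2(1+j)s_j}$. Moreover $k_j\ge2^{-2\gamma j}s_j/4$. For large $B$, the sample thus fails to be $(k_j,s_j,\delta_j)$-spread with probability at most
$$
\exp\Big(2(1+j)s_j-\frac{B2^{3\gamma j}s_j}{16C_0}\Big)\le e^{-s_j}\le\exp(-M^{2\gamma}).
$$
In the same way, it fails to be $(k_{j_0},M,\delta_{j_0})$-spread with probability at most
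$$3^M\exp\big(-B2^{-\gamma j_0}k_{j_0}/(4C_0)\big)\le e^{-M}.$$
Fix a sample with all these spread properties.

*Step 2: deletion.* Put $S_{j_0}=[M]$ and $\varepsilon_{j_0}=\delta_{j_0}$. There are only $M$ indices, so Lemma 9 with $s=M$ gives $\operatorname{nul}(S_{j_0},\varepsilon_{j_0})<k_{j_0}\le h_{j_0}$.

Obtain $S_{j+1}$ by deleting $q_j$ random indices from $S_j$, independently of the sample, and put $\varepsilon_{j+1}=\varepsilon_j\delta_j^4/2$. For large $M$, at most $M/2$ indices are deleted in all. Furthermore,
$$
\varepsilon_j\le\delta_{j_0}\le\delta_j,\qquad q_js_j/M\ge2^{1+\gamma j}h_j\ge2\max\{h_j,M^\gamma\}.
$$
Lemma 10 therefore applies at each stage, with failure probability at most $\exp(-M^\gamma/4)$. If no stage fails, then $\operatorname{nul}(S_{j_1+1},\varepsilon_{j_1+1})<h_{j_1}/2<1$, and
$$
\log\frac1{\varepsilon_{j_1+1}}\le B\ell(M)\Big(1+4\sum_{j\ge j_0}2^{-\gamma j}\Big)+\log M\le C\ell(M).
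$$

The surviving set has at least $m$ elements and is independent of the sample. The vectors with its $m$ smallest indices therefore have the law of $(X_1,\dots,X_m)$. Their least singular value exceeds $\varepsilon_{j_1+1}$ outside the $O(\log M)$ failure events above. ∎

### 5.2 Analysis of the Feature Space

We first show that a random span approximates an analytic family about as well as a prescribed space of proportional dimension.

**Lemma 11.** *Let $U,\rho$ be as in Lemma 1, and let $H$ be a real Hilbert space. Let $F:U\to H_{\mathbb C}$ be bounded and holomorphic, with $F(\operatorname{supp}\rho)\subset H$. Fix an integer $e\ge1$. Suppose that for each $J\ge1$, the set $F(\operatorname{supp}\rho)$ lies within $C\exp(-c\omega(J))$ of a subspace of dimension at most $CJ^e$. If $t_1,\dots,t_m$ are i.i.d. from $\rho$, then with probability at least $1-C\exp(-m/8)$,*
$$
\max_{t\in\operatorname{supp}\rho}\operatorname{dist}\big(F(t),\operatorname{span}_iF(t_i)\big)\le \exp\big(-c\omega(m^{1/e})\big).
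$$

*Proof.* Normalize so that $\|F\|\le1$. Let $Y_j=\operatorname{span}\{F(t_i):i\le j\}$, and let $\Delta_j$ be the largest distance from a point of $F(\operatorname{supp}\rho)$ to $Y_j$. Put $T=c_1\omega(m^{1/e})$, with $c_1$ small and $m$ large.

If $\Delta_{j-1}>e^{-T}$, some unit $w\perp Y_{j-1}$ satisfies $\max_{\operatorname{supp}\rho}|\langle F,w\rangle|>e^{-T}$. By (1), with conditional probability at least $\frac34$,
$$\operatorname{dist}(F(t_j),Y_{j-1})\ge e^{-C_1T},$$
where $C_1$ does not depend on $c_1$. Call $j$ *good* if this inequality holds or $\Delta_{j-1}\le e^{-T}$. By binomial comparison, at least $m/2$ indices are good, except with probability $e^{-m/8}$.

Suppose nevertheless that $\Delta_m>e^{-T}$. Then the good vectors span a parallelepiped of volume at least $e^{-C_1Tm}$. Choose $J\asymp m^{1/e}$ so that the approximating subspace has dimension at most $m/4$. All singular values of the good vectors are at most $\sqrt m$, and at least $m/4$ of them are at most $C\sqrt m\,e^{-c\omega(J)}$. The volume is therefore at most $\exp(-c_2m\,\omega(m^{1/e}))$. This is a contradiction when $c_1<c_2/C_1$. ∎

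*Proof of (4).* Let $p\in\mathbb P_J$, $J\ge1$, have unit norm in $L^2(\Omega)$. Since $\int_\Omega p^2=1$, (P1) gives a multi-index with $|\beta|\le J$ and $|\int_\Omega x^\beta p|\ge C^{-J-1}$. Apply Lemma 2(iii) to a fixed multiple of $u\mapsto\int_\Omega up$. This gives
$$
\big\|\langle\phi(\cdot,\theta),p\rangle_{L^2(\Omega)}\big\|_{L^2(\pi)}\ge e^{-C\omega(J)}. \tag{8}
$$
So $\Phi:L^2(\pi)\to L^2(\Omega)$ has at least $\dim\mathbb P_J\asymp J^d$ singular values of at least this size. Together with (2), this proves the lower bound. For the upper bound, replace $\phi$ by $\phi_J$, which gives an operator of rank at most $\dim\mathbb P_J$. ∎

*Proof of Theorem 5.* (i) Let $V\subset L^2(\Omega)$ have dimension at most $s$. There is a unit $p\perp V$ in $\mathbb P_J$ with $J\le Cs^{1/d}$, and
$$\operatorname{dist}(\phi(\cdot,\theta),V)\ge|\langle\phi(\cdot,\theta),p\rangle|.$$
By (8) and Lemma 1, a fixed multiple of $\phi(\cdot,\theta)$ satisfies (7) with $\ell(s)=\omega(s^{1/d})$ and $a=1/d$. Theorem 8 gives the lower bound.

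For the upper bound, take $J\asymp N$ with $\dim\mathbb P_J<m$. Some unit $\alpha$ satisfies $\sum_i\alpha_i\phi_J(\cdot,\theta_i)=0$, and Lemma 2(ii) applies.

(ii) For $v=\sum_i\alpha_i\phi(\cdot,\theta_i)$, put $p=\sum_i\alpha_i\phi_J(\cdot,\theta_i)$ with $J=\lfloor c_+N\rfloor$. By (i),
$$
\|v-p\|_W\le C\sqrt m\,e^{-c\omega(J)}|\alpha|\le C\sqrt m\,e^{C\omega(N)-c\omega(J)}\|v\|_{L^2(\Omega)}.
$$
For $c_+\ge2$ we have $\omega(J)\ge\frac12c_+\omega(N)$, so a large $c_+$ gives the claim.

(iii) Let $H$ be the Hilbert space of square-integrable holomorphic functions on $W'$ that are real at real points. Then $c\|u\|_W\le\|u\|_H\le C\|u\|_{W'}$. Lemmas 2(ii) and 11 give, with high probability,
$$
\max_{\theta\in\Theta}\operatorname{dist}_H(\phi(\cdot,\theta),V_m)\le e^{-c\omega(N)}. \tag{9}
$$
For each unit $w\in H$ orthogonal to $V_m$, apply Lemma 2(iii) to a fixed multiple of $\langle\cdot,w\rangle_H$. This yields
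$$\operatorname{dist}_H(x^\beta,V_m)\le e^{C\omega(|\beta|+1)-c\omega(N)}.$$
By (P1), every $p\in\mathbb P_J$ then satisfies
$$\operatorname{dist}_H(p,V_m)\le e^{C\omega(J+1)-c\omega(N)}\|p\|_{L^2(\Omega)}.$$
Take $J=\lfloor c_-N\rfloor$ with $c_-$ small, so that $\omega(J+1)\le2c_-\omega(N)$ for large $m$. ∎

*Proof of Corollary 6.* Cauchy's estimates give $\|\cdot\|_{H^1(\Omega)}\le C\|\cdot\|_W$. The inverse inequality follows from (P5) and Theorem 5(ii), and its sharpness from (P5) and Theorem 5(iii). For the distance bounds, apply (ii) and (iii) to the orthogonal projections of $u$ onto $V_m$ and $\mathbb P_{c_-N}$, respectively. ∎

### 5.3 Analysis of the Overdetermined Problem

The next lemma shows that, under linear oversampling, sampling loses only an arbitrarily small power of the complex growth bound.

**Lemma 12.** *Let $\rho$ be $e$-regular with $e\ge1$, let $V\neq\{0\}$ be a finite-dimensional normed space, and let $T\ge1$. Let $v\mapsto g_v$ be a linear map from $V$ to real functions on $\operatorname{supp}\rho$. Suppose each $g_v\circ\chi_\nu$ extends from the open cube to a holomorphic function, bounded by $\exp(T)\|v\|$, on a fixed neighborhood of $I^e$.*

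*For $0<\varepsilon<1$ there are $K,C,c$, independent of $V$, the map and $T$, with the following property. If $n\ge K\min\{\dim V,T^e\}$ and $t_1,\dots,t_n$ are i.i.d. from $\rho$, then with probability at least $1-C\exp(-cn)$,*
$$
\|g_v\|_{L^2(\rho)}\le C\exp(\varepsilon T)\Big(\frac1n\sum_ig_v(t_i)^2\Big)^{1/2}+C\exp(-T)\|v\|\qquad\text{for all }v\in V.
$$

*Proof.* By (P2), there are polynomials $q_{v,\nu}$ of degree at most $C_1T$, linear in $v$, such that
$$
|g_v\circ\chi_\nu-q_{v,\nu}|\le \exp(-2T)\|v\|\quad\text{on the open cube}. \tag{10}
$$
Choose $s=s(\varepsilon)$ so small that the factor in (P3) for degree $C_1T$ is less than $\exp(\varepsilon T)$. Then each set
$$G_{v,\nu}=\{y\in I^e:|q_{v,\nu}(y)|\ge \exp(-\varepsilon T)\|q_{v,\nu}\|_\infty\}$$
has relative measure at least $s$.

Realize each sample as $t_i=\chi_{\nu_i}(y_i)$, where $(\nu_i,y_i)$ has density $w_\nu(y)$ on the disjoint union of the cubes. Each set $\{\nu\}\times G_{v,\nu}$ has probability at least $cs$. For fixed $\nu$, the polynomials $q_{v,\nu}$ form a space of dimension at most $C\min\{\dim V,T^e\}$. By Section 2.2, with the stated probability every one of these sets contains at least $csn/2$ samples. Using (10) at those samples gives
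$$
\|q_{v,\nu}\|_\infty\le C\exp(\varepsilon T)\Big[\Big(\frac1n\sum_ig_v(t_i)^2\Big)^{1/2}+\exp(-2T)\|v\|\Big].
$$
A second use of (10) finishes the proof. ∎

*Proof of Theorem 3.* Let $N=m^{1/d}$, and condition on features for which Theorem 5 and (9) hold. By Theorem 5(ii), (P1) and (2),
$$\|v\|_W\le e^{CN}\|v\|_{\mathcal R},\qquad v\in V_m.$$
By Cauchy's estimates, the maps $v\mapsto\mathcal Lv$ and $v\mapsto\mathcal Bv$ satisfy the hypothesis of Lemma 12 on $(V_m,\|\cdot\|_{\mathcal R})$ with $T=C_2N$.

We may assume $\varepsilon<1\le C_2$. Apply the lemma to $\rho_I$ and $\rho_B$ with $\varepsilon/(2C_2)$ in place of $\varepsilon$. Its sample size conditions follow from (5). For large $m$ the remainder terms can be absorbed, leaving
$$
\|v\|_{\mathcal R}\le\Lambda\|v\|_n\quad(v\in V_m),\qquad\Lambda=Ce^{\varepsilon N/2}. \tag{11}
$$
In particular the minimizer is unique. By orthogonality, $\|\hat u-v\|_n\le\|u^*-v\|_n$ for every $v\in V_m$. Hence
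$$
\|\hat u-u^*\|_{\mathcal R}\le\|u^*-v\|_{\mathcal R}+\Lambda\|u^*-v\|_n\le C(1+\Lambda)\|u^*-v\|_{C^r(\overline\Omega)}, \tag{12}
$$
which proves (6).

(i) If $u^*=\Phi\xi$ with $\|\xi\|_{L^2(\pi)}\le1$, integrating (9) gives $\operatorname{dist}_H(u^*,V_m)\le e^{-c\omega(N)}$. For small $\varepsilon$, (6) yields $\mathcal E_{m,n}\le e^{-c\omega(N)}$. By (4), for small $c'$ and large $m$,
$$\mu_{\lceil c'm\rceil}\ge\exp\big(-C(2c')^{1/d}\omega(N)\big)\ge e^{-c\omega(N)}.$$
The lower bound is (3).

(ii) By (P4) and Theorem 5(iii), the infimum in (6) is at most $C_{u^*}e^{-c_{u^*}N}$. Take $\varepsilon=c_{u^*}/2$. ∎

### 5.4 Analysis of the Underdetermined Problem

Assume the hypotheses of Theorem 4, and now put $N=n^{1/d}$. Then $n_I\asymp N^d$ and $n_B\asymp N^{d-1}$. Define functions on parameter space by
$$\psi_x(\theta)=\mathcal L\phi(x,\theta)\quad(x\in\Omega),\qquad\psi_y(\theta)=\phi(y,\theta)\quad(y\in\partial\Omega).$$
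Let $\psi_1,\dots,\psi_n$ be those belonging to the collocation points, and let $Z$ be their span. Let $\zeta\neq0$ be a real polynomial vanishing on $\partial\Omega$. We use $\zeta$ to separate interior rows from boundary rows.

**Lemma 13.** *With high probability in $n$,*
$$\Big\|\sum_i\kappa_i\psi_i\Big\|_{L^2(\pi)}\ge e^{-C\omega(N)}|\kappa|,\qquad\kappa\in\mathbb R^n.$$

*Proof.* Choose $R\ge1$ so that $W'$ lies in the polydisc of radius $R$ about the origin, and put $p_\beta(x)=(2R)^{-|\beta|}x^\beta$. The maps
$$X(x)=\big(\mathcal L(\zeta p_\beta)(x)\big)_\beta,\qquad Y(y)=\big(p_\beta(y)\big)_\beta$$
are bounded and holomorphic near $\overline\Omega$, with values in $\ell^2(\mathbb N^d)$. We verify (7) for fixed multiples of each. Let $V\subset\ell^2$ have dimension at most $s$.

*Interior.* Choose a unit $w\perp V$ supported on the multi-indices with $\max_i\beta_i\le\lceil s^{1/d}\rceil$, and put $q=\sum_\beta w_\beta p_\beta$. Then $\langle X,w\rangle=\mathcal L(\zeta q)$. Use (2), and then (P1) on a ball in $\Omega$ where $\zeta$ is bounded away from zero. This gives
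$$\|\mathcal L(\zeta q)\|_{L^2(\rho_I)}=\|\zeta q\|_{\mathcal R}\ge c\|\zeta q\|_{L^2(\Omega)}\ge e^{-Cs^{1/d}}.$$
Lemma 1 now gives (7) with $\ell(s)=s^{1/d}$.

*Boundary.* Fix a patch. Its projection onto some $d-1$ coordinates contains a ball. Choose a unit $w\perp V$ supported on monomials in those coordinates, of degree at most $\lceil s^{1/(d-1)}\rceil$ in each. By (P1),
$$\max|\langle Y\circ\chi_\nu,w\rangle|\ge e^{-Cs^{1/(d-1)}}.$$
Applying Lemma 1 on each patch and summing gives (7) with $\ell(s)=s^{1/(d-1)}$.

Split $\kappa=(\kappa^I,\kappa^B)$ into interior and boundary parts. By Theorem 8, with high probability all $\kappa$ satisfy
$$
\Big\|\sum_i\kappa^I_iX(x_i)\Big\|\ge e^{-CN}|\kappa^I|,\qquad\Big\|\sum_j\kappa_j^BY(y_j)\Big\|\ge e^{-CN}|\kappa^B|. \tag{13}
$$
Let $|\kappa|=1$, and define
$$\lambda(u)=\sum_i\kappa^I_i\mathcal Lu(x_i)+\sum_j\kappa_j^Bu(y_j),\qquad\tau=\big\|(\lambda(p_\beta))_\beta\big\|_{\ell^2}.$$

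Each $\zeta p_\beta$ is a finite combination of the $p_{\beta+\beta'}$, with coefficients independent of $\beta$. So the sequence $(\lambda(\zeta p_\beta))_\beta$ has norm at most $C\tau$. Because $\zeta$ vanishes on the boundary, this sequence equals $\sum_i\kappa_i^IX(x_i)$. Thus (13) gives $|\kappa^I|\le e^{CN}\tau$. Next,
$$\Big\|\sum_j\kappa^B_jY(y_j)\Big\|\le\tau+C\sqrt n\,|\kappa^I|,$$
so (13) also gives $|\kappa^B|\le e^{CN}\tau$. It follows that $\tau\ge e^{-CN}$.

On the other hand, $|\lambda(u)|\le C\sqrt n\|u\|_{W'}$, and hence $|\lambda(p_\beta)|\le C\sqrt n\,2^{-|\beta|}$. Some $\beta$ with $|\beta|\le C'N$ therefore satisfies $|\lambda(x^\beta)|\ge|\lambda(p_\beta)|\ge e^{-C'N}$. Since $f_\lambda=\sum_i\kappa_i\psi_i$, Lemma 2(iii) applied to $\lambda/(C\sqrt n)$ proves the claim. ∎

*Proof of Theorem 4.* *Step 1: approximation by $Z$.* We apply Lemma 11 in the space of square-integrable holomorphic functions on $U$ that are real at real points.

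For $x\mapsto\psi_x$, the approximants $\mathcal L\phi_J(x,\cdot)$ lie in a space of dimension at most $\dim\mathbb P_J\le CJ^d$. For $y\mapsto\psi_y$, the approximants $\phi_J(y,\cdot)$ lie in a space of dimension at most
$$\dim\big(\mathbb P_J|_{\partial\Omega}\big)\le\dim\mathbb P_J-\dim\mathbb P_{J-\deg\zeta}\le CJ^{d-1}.$$
Each boundary patch receives at least $cn_B$ points, except with probability $Ce^{-cn_B}$. Conditionally on the patch labels, we apply Lemma 11 on each patch. With high probability in $n$, we obtain
$$
\sup_{t\in\overline\Omega}\ \inf_{\psi\in Z}\|\psi_t-\psi\|_{C(\Theta)}\le e^{-c_3\omega(N)}. \tag{14}
$$

*Step 2: sampling in parameter space.* Condition on collocation points for which (14) and Lemma 13 hold. The lemma gives $\|\psi\|_U\le e^{C\omega(N)}\|\psi\|_{L^2(\pi)}$ on $Z$. Apply Lemma 12 to $\pi$ and $Z$, with $T=C\omega(N)$ and sample points $\theta_1,\dots,\theta_m$. Since $\dim Z=n$, for $m\ge Kn$ we get, with high probability,
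$$
\|\psi\|_{L^2(\pi)}\le e^{c_3\omega(N)/2}\Big(\frac1m\sum_j\psi(\theta_j)^2\Big)^{1/2},\qquad\psi\in Z. \tag{15}
$$
In particular, the collocation matrix $G=(\psi_i(\theta_j))\in\mathbb R^{n\times m}$ has full row rank.

Let $\Pi$ be the least-squares projection onto $Z$ at the points $\theta_j$. The argument for (12), with (14) and (15), gives
$$\|\psi_t-\Pi\psi_t\|_{L^2(\pi)}\le2e^{-c_3\omega(N)/2},\qquad t\in\overline\Omega.$$

*Step 3: duality.* Let $u^*=\Phi\xi$, so that the data are $z_i=\int\psi_i\xi\,d\pi$. The minimum-norm coefficients are $\alpha=G^\top(GG^\top)^{-1}z$. For any function $\psi$ on $\Theta$, the vector $(GG^\top)^{-1}G(\psi(\theta_j))_j$ holds the coefficients of $\Pi\psi$ in the basis $\psi_i$. Hence
$$\sum_j\alpha_j\psi(\theta_j)=\int(\Pi\psi)\,\xi\,d\pi.$$
Taking $\psi=\psi_t$ shows that the interior or boundary residual of $\hat u$ at $t$ equals $\int(\Pi\psi_t-\psi_t)\xi\,d\pi$. Therefore $\mathcal E_{m,n}\le Ce^{-c_3\omega(N)}$. We conclude with (3) and (4), as in Theorem 3(i). ∎

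### 5.5 Analysis for Finite Smoothness

*Proof of Theorem 7.* Let $N=m^{1/d}$. As in the proof of Theorem 3, (10) applies to $\mathcal Lv$ and $\mathcal Bv$ for $v\in V_m$. On each patch, these functions are within $e^{-cN}\|v\|_{\mathcal R}$ of polynomials of degree at most $CN$.

(i) For large $K$, the Gauss rule integrates the squares of these polynomials exactly. Its weights are positive with bounded sum, so
$$\|v\|_{\mathcal R}\le C\|v\|_n+Ce^{-cN}\|v\|_{\mathcal R}.$$
Thus (11) holds with $\Lambda=C$, and (12) gives quasi-optimality. The rate follows from (P4) and Theorem 5(iii).

(ii) Consider the piecewise polynomials of degree at most $CN$ on the disjoint union of the interior cubes, or of the boundary cubes. This space has dimension at most $Cm$. Expanding in Legendre polynomials gives $\|q\|^2_\infty\le Cm^2\|q\|_{L^2}^2$ on it.

By [9, Theorem 1], with $n'$ samples the empirical squared norm is at least half the true one on the whole space, except with probability $Cm\exp(-cn'/m^2)$. For $n'\ge Km^2\log m$ this is at most $C/m$. Now argue as in (i).

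(iii) Put $h=m^{-(2-\varepsilon/2)/d}$, so that $N\sqrt h=m^{\varepsilon/(4d)}$. Write $S(x)$ for the sum of the coordinates of $x$. With probability at least $1-n_Ih^d\ge1-m^{-\varepsilon/2}$, every interior collocation point has $S\ge h$. With probability at least $1-C/m$, all collocation points are at least $m^{-5}$ apart. Assume these events and those of Theorems 3 and 5.

Let $J=\lfloor c_-N\rfloor-2d$, let $T_J$ be the Chebyshev polynomial, and set
$$
p(x)=T_J\Big(\frac{d+h-2S(x)}{d-h}\Big)\prod_{k=1}^dx_k(1-x_k),
$$
where $x_k$ denotes the $k$-th coordinate. This polynomial vanishes on $\partial\Omega$. Where $h\le S\le d$, the argument of $T_J$ lies in $[-1,1]$, so $|\Delta p|\le CN^4$ at every interior collocation point.

The argument is at least $1+h/d$ where $S\le h/2$, and at most $1+Ch$ throughout $\Omega$. Hence
$$h^{C}e^{cN\sqrt h}\le\|p\|_{L^2(\Omega)}\le e^{CN\sqrt h}.$$
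Since $h\to0$, Theorem 5(iii) provides $v\in V_m$ with $\|v-p\|_{C^2(\overline\Omega)}\le1$. The collocation data of $v$ are bounded by $CN^4$.

Place disjoint smooth cutoffs of radius $m^{-5}/3$ at the collocation points. Multiply them by suitable constants at the boundary points and by suitable quadratics at the interior points. Their sum $u$ has the same data as $v$, and $\|u\|_{C^s(\mathbb R^d)}\le m^{C}$. By uniqueness, the direct estimator of $u$ is $v$. For $u^*=m^{-C}u$, the error is therefore at least $m^{-C}\|v\|_{L^2(\Omega)}-1$, which proves the claim. ∎

## 6 Conclusions

For standard analytic activations and stable piecewise analytic problems, the unregularized RFM with plain sampling and linear oversampling attains the eigenvalue lower bound up to a constant in the index. Under the additional hypotheses of Theorem 4, so does its overparameterized version. This answers the question of [1] in those settings. Both results rest on a least singular value bound without logarithmic loss, which also shows that $m$ random features behave like polynomials of degree comparable to $m^{1/d}$.

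Three questions remain open here. We do not treat the band $K^{-1}<n/m<K$, nor activations of finite smoothness such as $\mathrm{ReLU}^k$. We also work in exact arithmetic: Theorem 5(i) quantifies the ill-conditioning, but we have not analyzed rounding errors.

## Appendix A: Proof of Lemma 1

Fix $t_0\in\operatorname{supp}\rho$ and $\delta>0$ such that the complex ball of radius $20\delta$ about $t_0$ lies in $U$. Let $E$ be the closed real ball of radius $\delta$ about $t_0$. The set $E$ is not pluripolar, so the two-constants theorem [26, Section 4.5] gives $\vartheta>0$, independent of $f$, with
$$\max_{\mathcal K}|f|\le\big(\max_E|f|\big)^\vartheta.$$
Choose $t_1\in E$ with $|f(t_1)|\ge e^{-T/\vartheta}$.

Cartan's estimate [27, Lecture 11] states the following. If $g$ is holomorphic on $|z|\le2eR$ and $|g(0)|=1$, then for $0<\tau<1$,
$$\log|g(z)|\ge-\log(15e^3/\tau)\,\log\max_{|w|\le2eR}|g(w)|$$
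on $|z|\le R$, outside discs whose radii sum to at most $\tau R$.

Apply this with $R=2\delta$ to $g(z)=f(t_1+z\mathbf u)/f(t_1)$, for each real unit vector $\mathbf u$. The set of $z\in[-2\delta,2\delta]$ with $|f(t_1+z\mathbf u)|\le e^{-y}$ then has length at most $Ce^{-y/(CT)}$. Integrating in polar coordinates about $t_1$ bounds the Lebesgue measure of $E\cap\{|f|\le e^{-y}\}$ in the same way. A finite cover of $\operatorname{supp}\rho$ proves (1).

Taking $y$ to be a large multiple of $T$ gives $\|f\|_{L^2(\rho)}\ge e^{-CT}$. The last assertion follows with $T=1-\log\max_{\mathcal K}|f|$; it is trivial if this maximum is zero. ∎

## Appendix B: Proof of the Activation-Dependent Bounds

*Proof of Lemma 2.* For type (M), let $z_0$ be a pole of $\sigma^{(q)}$ of least modulus, and put $R=|z_0|/2$. Then $\sigma$ is holomorphic on $|z|<2R$. For type (E), put $R=1$. We claim that
$$
\max_{|b|\le R}\frac{|\sigma^{(j)}(b)|}{j!}\ge e^{-C\omega(j+1)},\qquad j\ge0, \tag{16}
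$$
where $b$ ranges over the complex disc.

For type (M), $z_0$ is the unique pole nearest to $z_0/2$. If it has order $p$, the $j$-th Taylor coefficient of $\sigma^{(q)}$ at $z_0/2$ is asymptotic to a nonzero multiple of $j^{p-1}(z_0/2)^{-j}$. This gives (16) for large $j$. The remaining finitely many cases hold because $\sigma$ is not a polynomial.

For type (E), Cauchy's estimate gives
$$\max_{|b|\le1}|\sigma^{(j)}(b)|\ge\max\{|\sigma^{(j)}(0)|,|\sigma^{(j+1)}(0)|\}\ge c^{j+1}/2,$$
and (16) follows.

(i) Let $Q\supset\overline\Omega$ be a cube, and let $\Theta'$ be a real box containing $\Theta$ and $0$. Let $U$ be the union of a thin convex complex neighborhood of $\Theta'$ and the polydisc $\{\max_i|k_i|<2\delta,\ |b|<3R/2\}$. Let $W''$ be a thin Bernstein polyellipse around $Q$.

The function $\sigma$ is holomorphic on the union of the disc $|z|<2R$ and a sufficiently thin rectangle around any given real interval containing $0$. If $\delta$ and the neighborhoods are small enough, $\mathbf k^\top x+b$ stays in a compact subset of such a union for $(x,\theta)\in W''\times U$. Hence $\phi$ is bounded and holomorphic on $W''\times U$. Take thinner polyellipses $W\Subset W'\Subset W''$.

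(ii) For type (M), truncate the Chebyshev series in $x$ and use (P2). For type (E), there is $\varrho\ge1$ such that $|\phi(x,\theta)|\le Ce^{Ct^\varrho}$ for $|x|\le t$, $t\ge1$ and $\theta\in U$. Truncate the Taylor series in $x$ and use Cauchy's estimate with $t=J^{1/\varrho}$. For large $J$, the error on $W'$ is at most $C^JJ^{-J/\varrho}\le Ce^{-c\omega(J)}$.

(iii) The function $f_\lambda$ is bounded and holomorphic on $U$, uniformly in $\lambda$, and
$$\partial_{\mathbf k}^\beta f_\lambda(0,b)=\sigma^{(|\beta|)}(b)\,\lambda(x^\beta).$$
Let $\mathcal K=\{\max_i|k_i|\le\delta,\ |b|\le R\}$. Cauchy's estimate, the inequality $\beta!\le|\beta|!$ and (16) give
$$|\lambda(x^\beta)|\le\delta^{-|\beta|}e^{C\omega(|\beta|+1)}\max_{\mathcal K}|f_\lambda|.$$
The last assertion of Lemma 1, with $\rho=\pi$, completes the proof. ∎
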